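# Optimal sample complexity of data-driven tuning of the graph kernel in graph convolutional networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph on which a graph convolutional network (GCN) is trained is often built from distances by a kernel with a single real hyperparameter. Balcan, Nguyen and Sharma (2025) bounded the number of graphs needed to learn this hyperparameter for a two-layer GCN with a polynomial kernel. Their bound is proportional to the number of network weights, although only one number is being learned. We show that this cost is necessary.

Consider binary classification on graphs with $n$ vertices, $d\ge4$ features and $h\ge2$ hidden units, where $n$ is at least a constant multiple of $d+h$. We prove that every tuning rule needs $\Omega(dh\log(n/d)/\epsilon^2)$ graphs to reach accuracy $\epsilon$. This can be quadratic in $n$, and it holds for every kernel degree, on shortest-path metrics of unweighted graphs. We also prove an improved upper bound, which matches up to a constant factor for all kernel degrees up to $(n/d)^{dh}$. The same rate holds for regression. With $F$ classes and polynomially large $n$, we show that the pseudo-dimension is $\Theta(h(d+F)\log n)$.

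## 1 Introduction

In data-driven hyperparameter tuning, a learner sees tasks from an unknown distribution and chooses one hyperparameter for all future tasks. The network weights are then trained separately on each task. The basic statistical question is how many tasks the learner must see.

Balcan, Nguyen and Sharma (2025) developed a general method for this question and applied it to the offset $\alpha$ of the graph kernel $(\delta_{ij}+\alpha)^\Delta$. For a two-layer GCN with $n$ vertices, $d$ features, $h$ hidden units and $F$ classes, their Section 6.2 states that

$$O\left(\frac{h(d+F)\log(nF\Delta)+\log(1/\delta)}{\epsilon^2}\right)\tag{1}$$

graphs suffice for accuracy $\epsilon$ and confidence $1-\delta$.

There is reason to suspect that (1) is very loose. The $h(d+F)$ weights are not shared between tasks, and for $\Delta=1$ the hyperparameter only adds a constant to every edge weight. Several one-parameter tuning problems on graphs need just $O(\log n/\epsilon^2)$ instances (Du, Huang and Sharma, 2025). We show that (1) is nevertheless close to the truth, and we determine which parts of it can be improved.

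**Our contributions.**

- We show that the kernel degree costs only an additive $\log\Delta$, and we sharpen the remaining logarithm (Theorem 3.1).
- Our main result is a lower bound of $\Omega((dh\log(n/d)+\log(1/\delta))/\epsilon^2)$ graphs for every tuning rule (Theorem 5.1). It gives the optimal rate when there are not too many classes (Corollary 5.2). The lower bound also holds for the Gaussian kernel and for symmetric normalization.
- We obtain the same optimal rate for the squared loss (Theorem 6.1). The regression bound of Balcan et al. (2025) is linear in $n$ and needs a regularity assumption.
- We show that the $hF$ output weights also contribute in full to the pseudo-dimension (Theorem 6.2).

**Related work.** Le, Nguyen and Nguyen (2026) extended the framework to several hyperparameters and gave its first lower bound. Nguyen and Nguyen (2026) tightened both sides. Their lower bounds construct a piecewise polynomial objective for the purpose, so they do not give a lower bound for a prescribed network and loss. For classical graph-based learning, Balcan and Sharma (2021) showed that tuning a Gaussian bandwidth has pseudo-dimension $\Theta(n)$. Du et al. (2025) proved $\Theta(\log n)$ bounds for three label propagation families, and upper bounds for some graph networks. We know of no earlier lower bound for kernel tuning that grows with the size of the trained network.

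### 1.1 Technical overview

The lower bound encodes about $dh\log(n/d)$ bits in $\alpha$. For each bit we build a graph whose optimal training loss reveals it.

We first show that a labeled vertex can evaluate a linear test of a one-hidden-layer network $G$, plus an offset that depends on $\alpha$. We then find $O(h)$ linear equations whose solutions $G$ store one digit in almost every first-layer weight. The offset can vanish only if these digits agree with those encoded by $\alpha$. Finally, we mix the equations with an error-correcting code, so that any disagreement misclassifies a constant fraction of the labeled vertices.

### 1.2 Technical challenges and novelty

In a VC-dimension lower bound, the prover chooses the weights. Here the optimizer chooses them, and we must exclude every unintended weight vector using the data alone. Shattering is also insufficient, because an exponentially small gap in the loss says nothing at a fixed accuracy $\epsilon$.

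Several ingredients have precedents. Storing digits in weights is the bit-extraction method of Bartlett, Maiorov and Meir (1998) and Bartlett et al. (2019), whose layer-by-layer counting we also use. Occupying every neuron with a forced breakpoint is common in hardness proofs for training (Bertschinger et al., 2023; Froese and Hertrich, 2023). Mixing equations with a code is standard in hardness of approximation. The new parts are the graph construction, a system that controls $\Theta(dh)$ weights using only $O(d+h)$ vertices, and the link between those weights and $\alpha$.

## 2 Preliminaries and problem setting

**The model.** An instance $\boldsymbol x$ consists of features $X\in\mathbb R^{n\times d}$, distances $\delta_{ij}\ge0$, and labels on a nonempty set of vertices. Fix an integer $\Delta\ge1$ and an interval $\mathcal A=[\alpha_{\min},\alpha_{\max}]$ with $0<\alpha_{\min}<\alpha_{\max}$. For $\alpha\in\mathcal A$, put

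$$\tilde A_{ij}=(\delta_{ij}+\alpha)^\Delta+\mathbb I_{\{i=j\}},\qquad D_i=\sum_j\tilde A_{ij},\qquad \hat A_{ij}=\tilde A_{ij}/D_i .$$

The network outputs

$$Z=\hat A\,\mathrm{ReLU}(\hat AXW^{(0)})W^{(1)},\qquad W^{(0)}\in\mathbb R^{d\times h},\quad W^{(1)}\in\mathbb R^{h\times F}.$$

It has $W=h(d+F)$ weights, which range over $\mathbb R^W$ or over a box with $0$ in its interior.

**The loss class.** In classification, $F\ge2$ and vertex $i$ is assigned the class $\arg\max_cZ_{ic}$, with ties going to the smallest index. The training loss is the fraction of labeled vertices that are misclassified. In regression, $F=1$, the labels lie in $[-1,1]$, and the training loss is the mean squared error on labeled vertices. In both cases $\ell_\alpha(\boldsymbol x)\in[0,1]$ is the infimum of the training loss over the weights, and $\mathcal L=\{\ell_\alpha:\alpha\in\mathcal A\}$.

**Sample complexity.** Let $m^*(\epsilon,\delta)$ be the least $m$ for which some rule does the following for every distribution $\mathcal D$. Given $m$ independent instances from $\mathcal D$, with probability at least $1-\delta$ it returns $\hat\alpha$ satisfying

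$$\mathbb E_{\mathcal D}\,\ell_{\hat\alpha}\le\inf_\alpha\mathbb E_{\mathcal D}\,\ell_\alpha+\epsilon .$$

Throughout, $\epsilon$ and $\delta$ are below a small absolute constant.

### 2.1 Tools from prior work

**Theorem 2.1** (Balcan et al., 2021; Li, Long and Srinivasan, 2001). *If every set $\{\alpha:\ell_\alpha(\boldsymbol x)<z\}$ is a union of at most $B\ge2$ intervals, then $\mathrm{Pdim}(\mathcal L)=O(\log B)$. Moreover, empirical risk minimization gives $m^*(\epsilon,\delta)=O((\mathrm{Pdim}(\mathcal L)+\log(1/\delta))/\epsilon^2)$.*

The next statement is the two-block case of Theorems 12 and 13 of Basu and Rizzie (2018), simplified using $\sum_{j\le k}\binom qj\le(e(1+q/k))^k$.

**Theorem 2.2.** *Consider $q$ polynomials in $(\alpha,w)\in\mathbb R\times\mathbb R^W$, of degree at most $a\ge2$ in $\alpha$ and at most $4$ in $w$. The realizations of their sign vectors in $\{-1,0,1\}^q$ have at most $a\,(C(1+q/W))^{W+1}$ connected components in total, where $C$ is absolute.*

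**Theorem 2.3** (Hoffman, 1952). *Let $\Pi$ be a polyhedron and $C$ a linear map with a zero in $\Pi$. There is a constant $c$ such that every $v\in\Pi$ lies within $c\|Cv\|$ of a zero of $C$ in $\Pi$.*

Our sample complexity lower bounds use the following reduction.

**Lemma 2.4.** *Fix a constant $\gamma>0$. Suppose there are instances $\boldsymbol x_{j,\sigma}$ for $j\in[N]$ and $\sigma=\pm1$, values $\alpha_s\in\mathcal A$ for $s\in\{\pm1\}^N$, and a map $\hat s:\mathcal A\to\{\pm1\}^N$ such that, for all $\alpha,s,j,\sigma$,*

$$\ell_\alpha(\boldsymbol x_{j,\sigma})\ge\gamma\,\mathbb I_{\{\hat s(\alpha)_j\ne\sigma\}}-\epsilon,\qquad \ell_{\alpha_s}(\boldsymbol x_{j,\sigma})\le\gamma\,\mathbb I_{\{s_j\ne\sigma\}}.$$

*Then $m^*(\epsilon,\delta)=\Omega((N+\log(1/\delta))/\epsilon^2)$.*

*Proof.* A distribution on pairs $(j,\sigma)$ is a binary classification problem on $[N]$. Run a tuning rule on the corresponding instances and return $\hat s(\hat\alpha)$. With probability at least $1-\delta$,

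$$\gamma\,\mathrm{err}(\hat s(\hat\alpha))-\epsilon\le\mathbb E\,\ell_{\hat\alpha}\le\gamma\min_s\mathrm{err}(s)+\epsilon .$$

This learns a class of VC-dimension $N$ agnostically, to accuracy $2\epsilon/\gamma$. Doing so requires $\Omega(\gamma^2(N+\log(1/\delta))/\epsilon^2)$ examples when $2\epsilon/\gamma$ and $\delta$ are below $1/64$ (Anthony and Bartlett, 1999, Theorem 5.2). ∎

## 3 An upper bound with additive dependence on the kernel degree

The outputs have high degree in $\alpha$ but low degree in the weights. Keeping the two degrees separate improves (1).

**Theorem 3.1.** *For both classification and regression,*

$$\mathrm{Pdim}(\mathcal L)=O\left(W\log\Big(2+\frac{n(h+F)}W\Big)+\log\Delta\right).$$

*In particular, $\mathrm{Pdim}(\mathcal L)=O(W\log(2n)+\log\Delta)$.*

*Proof.* Fix an instance and a threshold $z$. The polynomial $Q=\prod_iD_i$ is positive on $\mathcal A$, and the entries of $Q\hat A$ are polynomials in $\alpha$ of degree at most $n\Delta$. Let $B$ be the bound of Theorem 2.2 for $a=4n\Delta$ and $q=n(h+F)+2W+2$.

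The $nh$ entries of $Q\hat AXW^{(0)}$ realize at most $B$ sign vectors. Fix one. On its realization, the entries of $Q^2Z$ are fixed polynomials, of degree at most $2n\Delta$ in $\alpha$ and $2$ in the weights.

Whether the training loss is below $z$ is now decided by the signs of at most $nF$ further polynomials. In classification these are $Q^2(Z_{iy_i}-Z_{ic})$, where $y_i$ is the label of vertex $i$. In regression there is one, namely $Q^4$ times the difference between the training loss and $z$. Add the at most $2W+2$ affine functions that define the domain.

By Theorem 2.2, the set of pairs $(\alpha,w)$ with training loss below $z$ is a union of at most $B^2$ connected sets. Its projection $\{\alpha:\ell_\alpha(\boldsymbol x)<z\}$ is therefore a union of at most $B^2$ intervals. Apply Theorem 2.1. The additive $\log n$ in $\log B$ is absorbed because $(1+n/W)^W\ge1+n$. ∎

## 4 Graphs that evaluate linear tests

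Let $\mathcal G$ be the cone of functions on $\mathbb R^d$ of the form $G(x)=\sum_{k=1}^hv_k|\langle w_k,x\rangle|$. The weights of a GCN define one such function for each class,

$$G^c(x)=\sum_kW^{(1)}_{kc}\,|\langle w_k,x\rangle|,$$

where $w_k$ is column $k$ of $W^{(0)}$. Note that $G^1-G^2\in\mathcal G$.

A *test* $\Lambda$ is a finite list of points of $\mathbb R^d$, each with a sign. Its *size* is the length of the list, its value is $\Lambda(G)=\sum\pm G(x)$, and its *unsigned sum* is $\sum G(x)$. Since $G(cx)=cG(x)$ for $c>0$, every linear combination of $J$ values of $G$ is a test of size at most $J$.

Put $\kappa_r=(r+\alpha)^\Delta$ and

$$\theta(\alpha)=\frac{\kappa_2+\kappa_1}{\kappa_2-\kappa_1}.$$

This function is continuous, strictly increasing and greater than $1$.

**Lemma 4.1.** *Let $\Lambda_1,\dots,\Lambda_q$ be tests of total size $J$, and let $S$ be the total of their unsigned sums. Let $B\in\{0,\pm1\}^{L\times q}$ and $n\ge8J+2L+1$. There are features and an unweighted graph on $n$ vertices, with its shortest-path distances, such that for all $\alpha$, all weights, all $i\le L$ and all $c$,*

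$$Z_{ic}=\chi(\alpha)\Big(\theta(\alpha)S(G^c)+\sum_aB_{ia}\Lambda_a(G^c)\Big),\qquad\text{where }\chi(\alpha)>0 .$$

*Proof.* For each entry $x$ of each list, create two *pairs* of vertices, which we call probes. Within each pair the features are $x$ and $-x$. All other vertices have feature $0$. The edges are as follows.

1. Suppose $x$ has sign $\varsigma$ in $\Lambda_a$, and let $\beta=\varsigma B_{ia}$. Join vertex $i\le L$ to both probes of $1-\beta$ of the two pairs for $x$.
2. For each $i\le L$, add a vertex joined to exactly the probes that $i$ is not joined to.
3. Add $4J$ spare vertices. Join each $i\le L$ to enough of them to bring its degree to $4J$.
4. Join each remaining vertex to all others. There is at least one such vertex.

Distinct vertices are at distance $1$ or $2$. All probes have the same degree, and hence the same row sum $D$. Likewise, the vertices $i\le L$ have a common row sum $D'$.

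A vertex outside a pair is equally far from its two probes, so their features cancel in its row of $\tilde AX$. The two probes of a pair are at distance $2$. Therefore $\hat AX$ vanishes off the probes, and equals $-\omega x/D$ at a probe with feature $x$, where $\omega=\kappa_2-\kappa_0-1>0$. The outputs of hidden unit $k$ on one pair thus sum to $(\omega/D)|\langle w_k,x\rangle|$.

The kernel values from vertex $i$ to the two pairs for $x$ sum to

$$(1-\beta)\kappa_1+(1+\beta)\kappa_2=(\kappa_2-\kappa_1)(\theta(\alpha)+\beta).$$

Summing over $x$ proves the formula, with $\chi=\omega(\kappa_2-\kappa_1)/(DD')$. ∎

We call the functional $\theta(\alpha)S+\sum_aB_{ia}\Lambda_a$ the *score* of vertex $i$.

**Remark 4.2.** Our lower bounds use only Lemma 4.1 and the fact that $\theta>1$ is continuous and strictly monotone. They therefore hold for the Gaussian kernel $\kappa_r=e^{-r^2/\alpha}$: replace $\beta$ by $-\beta$ in step 1, and use $|\omega|$ and $|\kappa_2-\kappa_1|$. They also hold for the normalization $\tilde A_{ij}/\sqrt{D_iD_j}$ of Kipf and Welling (2017), which changes only $\chi$.

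## 5 Lower bound for classification

### 5.1 Main results

**Theorem 5.1.** *There is an absolute constant $C$ such that, for all $d\ge4$, $h\ge2$, $F\ge2$, $\Delta\ge1$ and $n\ge C(d+h)$,*

$$m^*(\epsilon,\delta)=\Omega\left(\frac{dh\log(n/d)+\log(1/\delta)}{\epsilon^2}\right),\qquad \mathrm{Pdim}(\mathcal L)=\Omega(dh\log(n/d)).$$

*The hard instances are unweighted graphs of diameter two with $O(h)$ labeled vertices.*

Combining this with Theorems 2.1 and 3.1 gives the optimal rate.

**Corollary 5.2.** *Assume in addition that $\Delta\le(n/d)^{dh}$. If $F=O(\min\{d,h\})$, or if $F=O(d)$ and $n\ge d^2$, then*

$$m^*(\epsilon,\delta)=\Theta\left(\frac{dh\log(n/d)+\log(1/\delta)}{\epsilon^2}\right).$$

For example, take $F=2$, constant $\delta$ and $d=h=\lfloor n/(2C)\rfloor$. Learning the offset of the linear kernel then takes $\Theta(n^2/\epsilon^2)$ graphs.

### 5.2 Detailed proof

Let $K\ge2$ be a power of two, and put $N=(h-1)(d-3)\log_2K$. We identify $s\in\{\pm1\}^N$ with the bits of an array of digits $s_{kl}\in\{0,\dots,K-1\}$, indexed by $1\le k<h$ and $4\le l\le d$.

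#### First step: equations whose solutions store the digits

Put $t_k=2k$ and $\bar v_k=1$ for $k<h$. Put $t_h=2h^2$ and $\bar v_h=-1$. For $y\in[0,1]^{h-1}$, define

$$G_{s,y}(x)=\sum_{k<h}\Big|t_kx_1+x_2+y_kx_3+\sum_{l\ge4}s_{kl}x_l\Big|-|t_hx_1+x_2| .$$

The vector $y$ provides slack that we need in the second step.

**Lemma 5.3.** *Let $M=3h+2$. There are tests $\nu,C_1,\dots,C_M$ of total size $O(h+dK)$ such that the solutions $G\in\mathcal G$ of*

$$\nu(G)=1,\qquad C_1(G)=\dots=C_M(G)=0$$

*are exactly the functions $G_{s,y}$. For each $j\in[N]$ there is also a test $R_j$ of size $3K$ with $R_j(G_{s,y})=s_j$.*

*Proof.* We locate breakpoints with the second difference

$$\mathsf D[u,t](G)=G(u-(t-\tfrac12)e_2)-2G(u-te_2)+G(u-(t+\tfrac12)e_2).$$

Write $G\in\mathcal G$ with $v_k=\pm1$ and $w_{k2}\ge0$. With $\psi(z)=\max\{0,1-2|z|\}$, we have

$$\mathsf D[u,t](G)=\sum_{k:\,w_{k2}>0}v_kw_{k2}\,\psi\Big(\frac{\langle w_k,u\rangle}{w_{k2}}-t\Big).\tag{2}$$

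Let $\nu=\mathsf D[e_1,t_1]$. The tests $C_a$ are the following.

1. $\mathsf D[e_1,t_k]-\bar v_k\nu$, for each $k\le h$.
2. $\mathsf D[e_1,t_k-\frac12]$ and $\mathsf D[e_1,t_k+\frac12]$, for each $k\le h$.
3. The single test $\sum_{l=3}^d(\mathsf D[e_1-e_l,t_h]+\nu)$.
4. The single test

$$G(e_3)+G(e_3-e_2)-G(e_2)+\sum_{l=4}^d\Big[\sum_{i=0}^{K-1}G(e_l-ie_2)-\sum_{i=1}^{K-1}G(e_l-(i-\tfrac12)e_2)-\tfrac{K-1}2G(e_2)\Big].$$

Suppose that $\nu(G)=1$ and all these tests vanish. Call $w_{k1}/w_{k2}$ the breakpoint of unit $k$. By item 1 and (2), each of the $h$ disjoint intervals $(t_k-\frac12,t_k+\frac12)$ contains a breakpoint. There are only $h$ units, so each interval contains exactly one. After renumbering, it belongs to unit $k$, and $v_k=\bar v_k$.

The $t_k$ are at least $2$ apart, so only unit $k$ can contribute to its two tests in item 2. Its breakpoint must therefore equal $t_k$. Item 1 now gives $w_{k2}=1$ and $w_{k1}=t_k$.

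The $l$-th summand in item 3 equals

$$\sum_{k<h}\psi(t_k-w_{kl}-t_h)+1-\psi(w_{hl})\ \ge\ 1-\psi(w_{hl})\ \ge\ 0 .$$

All the summands must vanish, so $w_{hl}=0$ for $l\ge3$.

For item 4, we use the identities $|z|+|z-1|-1=2\,\mathrm{dist}(z,[0,1])$ and

$$\sum_{i=0}^{K-1}|z-i|-\sum_{i=1}^{K-1}|z-i+\tfrac12|-\tfrac{K-1}2=\mathrm{dist}(z,\{0,\dots,K-1\}).$$

In each, both sides vanish at $0$ and have the same slopes. Unit $h$ thus contributes nothing, and the test equals

$$\sum_{k<h}\Big(2\,\mathrm{dist}(w_{k3},[0,1])+\sum_{l\ge4}\mathrm{dist}(w_{kl},\{0,\dots,K-1\})\Big).$$

Since this is zero, $G=G_{s,y}$ for some $s$ and $y$. The same formulas show that every $G_{s,y}$ is a solution. For item 3, note that $t_k-w_{kl}-t_h\le-2$ when $k<h$.

Finally, let $j$ index bit $r$ of $s_{kl}$, and write $\mathrm{bit}_r(i)\in\{\pm1\}$ for bit $r$ of an integer $i$. Put

$$R_j=\sum_{i=0}^{K-1}\mathrm{bit}_r(i)\,\mathsf D[Ke_1+e_l,\;Kt_k+i].$$

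On $G_{s,y}$, every argument of $\psi$ in (2) is an integer. It is zero only for unit $k$ and $i=s_{kl}$. Hence $R_j(G_{s,y})=s_j$. ∎

#### Second step: linking the digits to the hyperparameter

Let $T_{j,\sigma}=R_j-\sigma\nu$, so that $T_{j,\sigma}(G_{s,y})=s_j-\sigma$. The term $\theta(\alpha)S$ in Lemma 4.1 involves every test in the graph, so it changes with $j$. We use the slack $y$ to absorb this change, which lets a single value $\alpha_s$ serve all the graphs.

**Lemma 5.4.** *There are tests $P,\Lambda_0$ of size $O(h)$, values $\alpha_s\in\mathcal A$, a map $\hat s:\mathcal A\to\{\pm1\}^N$ and a number $\zeta>0$ with the following properties. For any $j$, $\sigma$ and $\eta\in(0,1]$, let $S$ be the total unsigned sum of*

$$C_1,\dots,C_M,\quad T_{j,\sigma},\quad \eta\nu,\quad P,\quad \Lambda_0,\tag{3}$$

*and put $b_\alpha=\theta(\alpha)S+\Lambda_0$. Then:*

*(a) For every $s$ there is a $y$ with $b_{\alpha_s}(G_{s,y})=0$.*

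*(b) Let $\alpha\in\mathcal A$ and $G\in\mathcal G$ with $\nu(G)=1$. If $|b_\alpha(G)|$, $|T_{j,\sigma}(G)|$ and all $|C_a(G)|$ are at most $\zeta$, then $\hat s(\alpha)_j=\sigma$.*

*Proof.* Let $S_0$ be the total unsigned sum of the tests in (3) other than $P$ and $\Lambda_0$. Choose $\Gamma\ge1$ with $|S_0(G_{s,y})|\le\Gamma$ for all $s,y,j,\sigma,\eta$.

*Encoding $s$ in one number.* Put $u=e_1+\sum_{l\ge4}K^{3-l}e_l$ and $\xi_k=\sum_{l\ge4}K^{3-l}s_{kl}\in[0,1)$. For $i<h$,

$$G_{s,y}(u-t_ie_2)=\sum_{i\le k<h}\xi_k-\sum_{k<i}\xi_k+\text{(a number independent of $s$ and $y$)}.$$

These $h-1$ values determine all the $\xi_k$, and hence $s$. For positive $c_i$ outside finitely many hyperplanes, the function

$$a(s)=\sum_{i<h}G_{s,y}\big(c_i(u-t_ie_2)\big)$$

is therefore injective. Scale the $c_i$ so that its values are at least $4h\Gamma$ apart.

*Constants.* The values $G_{s,y}(e_1)=-h^2-h<0$ and $G_{s,y}(e_1-t_he_2)>0$ do not depend on $s$ or $y$. By scaling, for every real $r$ there is a point $x(r)$ at which all $G_{s,y}$ equal $r$.

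*The tests.* Let $\theta_0$ be the value of $\theta$ at the midpoint of $\mathcal A$, and let $\rho>0$. The test $\Lambda_0$ consists of the point $x(-\rho\theta_0)$. The test $P$ consists of the points $c_i(u-t_ie_2)$, $2\Gamma e_3$ and $x(\rho+\rho\theta_0)$. All signs are positive. Then

$$\frac{b_\alpha(G_{s,y})}{\theta(\alpha)}=S_0(G_{s,y})+a(s)+2\Gamma\|y\|_1-\lambda(\alpha),\qquad\lambda(\alpha)=\rho\Big(\frac{\theta_0}{\theta(\alpha)}-1\Big).\tag{4}$$

Take $\rho$ so large that $\lambda(\mathcal A)$ contains every number $a(s)+\Gamma$. Define $\alpha_s$ by $\lambda(\alpha_s)=a(s)+\Gamma$, and let $\hat s(\alpha)$ minimize $|a(s)+\Gamma-\lambda(\alpha)|$.

(a) At $\alpha=\alpha_s$, the expression (4) is at most $0$ for $y=0$, and at least $0$ for $y=(1,0,\dots,0)$. By continuity it vanishes in between.

(b) Let $\mathcal Q$ be the finite set of points occurring in $\nu$, $P$, $\Lambda_0$, the $C_a$ and all the $T_{j,\sigma}$. Once we fix the signs $v_k$ and the weak signs of $\langle w_k,x\rangle$ for $x\in\mathcal Q$, the vector $(G(x))_{x\in\mathcal Q}$ is a linear function of the $w_k$ on a polyhedral cone. The vectors arising from $G\in\mathcal G$ with $\nu(G)=1$ thus form a finite union of polyhedra.

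On a polyhedron where $(C_1,\dots,C_M)$ has no zero, its norm is bounded away from zero, because linear images of polyhedra are closed. On each of the others, Theorem 2.3 applies. By Lemma 5.3, for small $\zeta$ the given $G$ is therefore within $c\zeta$ of some $G_{s,y}$ on $\mathcal Q$, where $c$ is independent of $\zeta$, $\alpha$ and $\eta$.

As linear forms on $\mathbb R^{\mathcal Q}$, both $b_\alpha$ and $T_{j,\sigma}$ are bounded uniformly in $\alpha,\eta,j,\sigma$. We can thus fix $\zeta$ so that $|b_\alpha(G_{s,y})|\le1$ and $|T_{j,\sigma}(G_{s,y})|\le1$. The second inequality gives $s_j=\sigma$. The first, together with (4) and $\theta>1$, gives

$$|a(s)+\Gamma-\lambda(\alpha)|\le1+2(h-1)\Gamma<2h\Gamma .$$

Hence $s=\hat s(\alpha)$. ∎

#### Third step: a constant gap in the loss

We need a matrix $H\in\{0,1\}^{8M\times M}$ in which every $6M$ rows have rank $M$. Choose $H$ uniformly at random. For nonzero $u\in\mathbb F_2^M$, Hoeffding's inequality shows that $Hu$ has at most $2M$ nonzero entries with probability at most $e^{-M}$. Since $2^Me^{-M}<1$, some $H$ avoids all these events. Any $6M$ of its rows have rank $M$ over $\mathbb F_2$, and hence over $\mathbb R$.

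A *window* for $\Lambda$ is a pair of labeled vertices. One has score $b_\alpha+\Lambda+\eta\nu$ and label $1$. The other has score $b_\alpha+\Lambda-\eta\nu$ and label $2$. Let $G=G^1-G^2$. If both vertices are classified correctly, the first score is nonnegative at $G$ and the second is negative. Therefore

$$\nu(G)>0,\qquad|b_\alpha(G)+\Lambda(G)|\le\eta\,\nu(G).\tag{5}$$

Apply Lemma 4.1 to the tests (3) to build an instance $\boldsymbol x_{j,\sigma}$ with $24M$ labeled vertices:

- $2M$ windows for $\Lambda=0$;
- $2M$ windows for $T_{j,\sigma}$;
- one window for each of the $8M$ sums $\sum_aH_{ia}C_a$.

*Lower bound on the loss.* Suppose that, at $\alpha$, some weights make fewer than $2M$ errors. Then (5) holds for $\Lambda=0$, for $T_{j,\sigma}$, and for at least $6M$ rows of $H$. Rescale $G$ so that $\nu(G)=1$. We get $|b_\alpha(G)|\le\eta$ and $|T_{j,\sigma}(G)|\le2\eta$, and $|\sum_aH_{ia}C_a(G)|\le2\eta$ on those rows.

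The rows have full rank, so $|C_a(G)|\le c_H\eta$ for a constant depending only on $H$. Fix $\eta<1$ small enough that Lemma 5.4(b) applies. It gives $\hat s(\alpha)_j=\sigma$. Consequently,

$$\ell_\alpha(\boldsymbol x_{j,\sigma})\ge\tfrac1{12}\,\mathbb I_{\{\hat s(\alpha)_j\ne\sigma\}}.$$

*Upper bound on the loss.* At $\alpha_s$, take $G^1=G_{s,y}$ with $y$ from Lemma 5.4(a), and $G^c=0$ for $c\ge2$. Positive rescaling puts the weights in the allowed box. Every window with $\Lambda(G_{s,y})=0$ is classified correctly. If $s_j\ne\sigma$, then $T_{j,\sigma}(G_{s,y})=\pm2$, and each of its windows has exactly one error. Thus

$$\ell_{\alpha_s}(\boldsymbol x_{j,\sigma})\le\tfrac1{12}\,\mathbb I_{\{s_j\ne\sigma\}}.$$

*Counting vertices.* The construction fits in any $n\ge C_0(h+dK)$ vertices, for an absolute constant $C_0$. Given $n\ge4C_0(d+h)$, let $K$ be the largest power of two not exceeding $n/(2C_0d)$. Then $K\ge2$ and $N=\Theta(dh\log(n/d))$. Lemma 2.4 gives the bound on $m^*$. Since $\hat s(\alpha_s)=s$, the $N$ instances $\boldsymbol x_{j,1}$ are shattered. This proves Theorem 5.1. ∎

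## 6 Applications

We now apply the same tools to the squared loss and to networks with many classes.

### 6.1 Kernel tuning for regression

**Theorem 6.1.** *In regression, let $d\ge4$, $h\ge2$ and $n\ge C(d+h)$, for an absolute constant $C$. Then*

$$m^*(\epsilon,\delta)=\Omega\left(\frac{dh\log(n/d)+\log(1/\delta)}{\epsilon^2}\right).$$

*This is tight whenever $\Delta\le(n/d)^{dh}$.*

*Proof.* The upper bound follows from Theorems 2.1 and 3.1. For the lower bound we again use the tests (3). For each $\Lambda\in\{C_1,\dots,C_M,T_{j,\sigma}\}$, include two vertices with scores $b_\alpha\pm\Lambda$ and label $0$. Also include $M+1$ pairs with scores $b_\alpha\pm\eta\nu$ and labels $\pm1$. With $G=\chi(\alpha)G^1$, the training loss is

$$b_\alpha(G)^2+\frac1{2(M+1)}\sum_\Lambda\Lambda(G)^2+\frac12\big(\eta\,\nu(G)-1\big)^2 .$$

The choice $G=0$ gives $1/2$. At $\alpha_s$ with $s_j=\sigma$, the choice $G=G_{s,y}/\eta$ gives $0$, where $y$ comes from Lemma 5.4(a). Multiplying all features by a large constant puts these finitely many weight vectors in the allowed box.

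If the loss is below $1/2-\epsilon$, then $\eta\,\nu(G)>\epsilon$, while $|b_\alpha(G)|$ and all $|\Lambda(G)|$ are at most $\sqrt{M+1}$. Choose $\eta\le\min\{1,\zeta\epsilon/\sqrt{M+1}\}$. Lemma 5.4(b) then applies to $G/\nu(G)$ and gives $\hat s(\alpha)_j=\sigma$. Now apply Lemma 2.4 with $\gamma=1/2$. ∎

### 6.2 Kernel tuning with many classes

When $F$ is much larger than $d$, most of the weights are in the output layer. These weights can store digits too.

**Theorem 6.2.** *There is an absolute constant $C$ such that, for $d\ge2$, $h\ge11$, $F\ge2$ and $n\ge ChF$,*

$$\mathrm{Pdim}(\mathcal L)=\Omega\Big(hF\log\frac n{hF}\Big).$$

*Consequently, if also $d\ge4$, $n\ge C(d+hF)^2$ and $\Delta\le n^W$, then $\mathrm{Pdim}(\mathcal L)=\Theta(h(d+F)\log n)$.*

*Proof.* Each class other than the first will store $h'=h-10$ digits and pass a running total to the next class. The last class compares the total with $\alpha$. Let $K\ge2$ be a power of two.

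*Reduction to linear scores.* We use only positive multiples of the points $z_l=e_1-le_2$, for $l\le h$. Class $c$ is then described by the vector $g^c=(G^c(z_l))_{l\le h}$. All choices of these vectors occur, up to a common positive factor. Indeed, $w_k=ke_1+e_2$ gives the matrix $(|k-l|)_{k,l}$, whose determinant is $(-1)^{h-1}(h-1)2^{h-2}\ne0$.

A linear form in $g$ with $q$ nonzero coefficients is a test of size $q$. By adding a test of size $h$ whose column in $B$ is zero, we can arrange that $S=\rho\sum_lg_l$, for any sufficiently large $\rho\ge1$.

For fixed $\alpha$, use $b=\theta(\alpha)S$ and $g_1,\dots,g_{h-1}$ as coordinates. A score can then be $b$ plus any linear form in the other coordinates. We may also add $\sum_lg_l=t(\alpha)b$, where $t=1/(\rho\theta)$. Write $t(\mathcal A)=[t_-,t_+]\subset(0,1)$. The coefficients below are bounded in terms of $F$ and $K$, so we can fix $\rho$ first and $\eta\in(0,1/2)$ last.

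Name the $h-1$ other coordinates $u,\mu,p_0,p_1,q_1,\dots,q_{h'}$, together with five *location* coordinates. Indices of $p$ are read modulo $2$.

*Windows.* For classes $a<c$, let $\mathrm{loc}_{ac}$ be the form in the location coordinates whose coefficients are those of the polynomial $-(X-a)^2(X-c)^2$. This is the usual way to single out two points of the moment curve. Put $o=b-u+\mathrm{loc}_{ac}$. Put $\tau=u$ if $a=1$, and $\tau=\mu$ otherwise.

The window $(a,c,\Lambda)$ consists of a vertex with score $o+\Lambda+\eta\tau$ and label $c$, and a vertex with score $o+\Lambda-\eta\tau$ and label $a$. We say it is *passed* if both are classified correctly. In that case, evaluating at $g^c-g^a$,

$$\tau>0,\qquad|o+\Lambda|\le\eta\tau .\tag{6}$$

Every instance contains the following *mandatory* windows.

| Classes $(a,c)$ | Forms $\Lambda$ |
|---|---|
| $(1,c)$ for $c\ge2$ | $0$; $\ \mu-(c-1)u$; $\ p_c-p_{c-1}-\sum_lK^{-(c-2)h'-l}q_l$ |
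| $(c-1,c)$ for $c\ge3$ | $0$; $\ u$; $\ p_{c-1}$ |
| $(1,2)$ | $p_1$ |
| $(1,F)$ | $\mathrm{loc}_{1F}$; $\ t(\alpha)b-t_-u-(t_+-t_-)p_F$ |

For each $c\ge2$ and $l\le h'$, it also contains the *family* of windows $(1,c,q_l-iu)$ for $0\le i<K$. Let $j$ index a family and a bit position. The instance $\boldsymbol x_j$ keeps, in that one family, only the windows for which this bit of $i$ is $+1$. There are $N=(F-1)h'\log_2K$ instances, and each needs $O(hFK)$ vertices.

By (6) and $\eta<1/2$, at most one window in each family is passed. Let $E$ be the number of family windows minus the number of families. There are always at least $E$ errors. Equality requires passing every mandatory window and one window in each family.

For digits $s=(s_{cl})$, put

$$\Sigma_c(s)=\sum_{c'=2}^c\sum_lK^{-(c'-2)h'-l}s_{c'l}\in[0,1),$$

and define $\alpha_s$ by $t(\alpha_s)=t_-+(t_+-t_-)\Sigma_F(s)$. We claim that, at $\alpha_s$, exactly $E$ errors are attainable on $\boldsymbol x_j$ if and only if bit $j$ of $s$ is $+1$.

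*Sufficiency.* Give each class $c\ge2$ the coordinates

$$b=u=1,\quad\mu=c-1,\quad q_l=s_{cl},\quad p_c=\Sigma_c(s),\quad p_{c-1}=\Sigma_{c-1}(s),$$

and set these coordinates to zero for class $1$. Give every class $c$ the location $R(1,c,\dots,c^4)$. The form $\mathrm{loc}_{ac}$ vanishes on classes $a$ and $c$, and is at most $-R$ on all others. For large $R$, only $a$ or $c$ is therefore predicted in a window $(a,c,\Lambda)$.

All mandatory windows are passed, as are the family windows with $i=s_{cl}$. Every other window has exactly one error.

*Necessity.* Suppose there are exactly $E$ errors. Subtract $g^1$ from every class vector, and rescale so that $u(g^2)=1$. Here $O(\cdot)$ may depend on $F$, $h$ and $K$. The windows with $\Lambda=0$ turn (6) into $|\Lambda|\le2\eta\tau$ for every passed window.

The first row of the table gives $0<\mu(g^c)\le Fu(g^c)$ for $c\ge2$. For $c\ge3$, the second row then gives $|u(g^c)-u(g^{c-1})|\le2\eta Fu(g^c)$. Hence $u(g^c)=1+O(\eta)$ for all $c\ge2$, and every tolerance is $O(\eta)$.

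The passed family windows give $q_l(g^c)=s'_{cl}+O(\eta)$, for digits $s'$ whose bit $j$ is $+1$. By induction on $c$, the windows involving $p$ give $p_c(g^c)=\Sigma_c(s')+O(\eta)$.

The windows $(1,F,0)$ and $(1,F,\mathrm{loc}_{1F})$ give $b(g^F)=1+O(\eta)$. The final window then gives

$$(t_+-t_-)\,|\Sigma_F(s)-\Sigma_F(s')|=O(\eta).$$

Since $\Sigma_F$ is injective on a finite set, a small enough $\eta$ forces $s=s'$. This proves the claim.

The $N$ instances are therefore shattered. Taking $K=\Theta(n/(hF))$ proves the first assertion. The second follows by combining it with Theorems 3.1 and 5.1. ∎

## 7 Conclusion and future work

The factor in (1) that counts the network weights reflects a real cost. When $F=O(d)$, no tuning rule can remove it, and the factor $\log n$ can be reduced no further than $\log(n/d)$. The kernel degree is much cheaper than (1) suggests, since it enters only additively.

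Two gaps remain. When $F$ is much larger than $d$, we determine the pseudo-dimension but not the sample complexity at fixed accuracy, because the loss gap in Theorem 6.2 is small. We also do not know the correct dependence on $\Delta$ once $\log\Delta$ dominates Theorem 3.1.

Finally, our results concern worst-case distributions and exact training, as in the original framework, and the hard instances use features of high precision. It would be interesting to identify conditions on the data under which GCN kernel tuning becomes cheaper.
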